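# The Exponential Rate of Dual Attainment in Vertices for Multiple Objective Linear Programs and Application to Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heyde, Löhne and Tammer proved that the set-valued dual of a multiple objective linear program has no duality gap and attains its supremum in finitely many vertices, provided both problems are feasible. We sharpen this theorem by a bound on the number of vertices whose exponential rate is optimal. For a fixed number $q\ge2$ of objectives and $m$ constraints, $O(m^{q-1}\gamma_{q-1}^m)$ vertices suffice, and no smaller base is possible. Here $\gamma_r^2$ is the growth rate of the maximal number of Nash equilibria of nondegenerate square bimatrix games of rank at most $r$. The constants are not determined numerically. We show that they lie between $\sqrt2$ and $(27/4)^{1/4}$, and that for $q\ge4$ the base exceeds the value $\sqrt2$ given by the classical examples of parametric linear programming. For problems with $n$ variables we obtain the worst case $((2e+o(1))m/n)^{n/2}$ when $q\to\infty$, $q\log m=o(n)$ and $n=o(m)$.

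## 1 Introduction

In the duality theory of Heyde, Löhne and Tammer [8], the dual of a multiple objective linear program has a polyhedral feasible set and an objective map whose values are hyperplanes. Their main result is strong duality in a complete lattice, with attainment of the dual supremum in the set of all extreme solutions. This theory and its geometric counterpart [7, 13] underlie Benson type algorithms [4, 6], whose complexity is measured by the size of the output [3].

A scalar problem needs only one dual vertex. It is therefore natural to ask how many are needed for $q$ objectives and $m$ constraints. McMullen's upper bound theorem [15] gives an exponential upper bound. The constructions of Murty [16] and Goldfarb [5] show that about $2^{m/2}$ vertices can be necessary for $q=2$. They were generalized by Amenta and Ziegler [2] and by Sanyal and Ziegler [17]. We know of no published construction with a larger base for any fixed $q$.

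We identify the optimal base for every $q\ge2$. It is the growth constant for the number of equilibria of nondegenerate bimatrix games of rank at most $q-1$, where the rank of a game is that of the sum of its payoff matrices (Kannan and Theobald [10]). The closest earlier work is that of Adsul, Garg, Mehta, Sohoni and von Stengel [1]. They locate the equilibria of a game of rank one on the solution path of a parametric linear program, so that many equilibria force many breakpoints.

We prove a converse for every $q$: a polynomial fraction of the necessary dual vertices, less one, can be turned into equilibria of a single game of rank at most $q-1$. We also show that arbitrarily many such games can be combined into one program with only $q$ objectives, in such a way that their numbers of equilibria multiply.

Explicit bounds follow from this correspondence. For every $q\ge4$ the optimal base is larger than $\sqrt2$, and our lower bound tends to $(1+\sqrt2)^{1/2}\approx1.5538$ as $q\to\infty$. For $q=2,3$ we do not improve the lower bound $\sqrt2$. However, we show that $\sqrt2$ is optimal for $q=2$ if and only if no nondegenerate $p\times p$ game of rank one has more than $2^p$ equilibria. The latter question was raised by von Stengel [20]. For general games, the published bounds on the growth rate are those of von Stengel [18] and Keiding [11]; see [9].

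The paper is arranged as follows. Section 2 recalls the duality theory and defines the number of vertices needed for attainment. Section 3 relates this number to games and contains the main result, Theorem 6. The last section gives two families of examples and the resulting explicit bounds.

## 2 Duality results

We use the notation of [8]. Let $q\ge2$, $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{q\times n}$, $b\in\mathbb R^m$ and $k:=(1,\dots,1)^T\in\mathbb R^q$. All other vectors of ones are written $\mathbf 1$. We set

$$\mathcal X:=\{x\in\mathbb R^n\mid Ax\ge b\},\qquad \mathcal M:=M[\mathcal X]+\mathbb R^q_+,\qquad P(x):=\{Mx\}+\operatorname{bd}\mathbb R^q_+,$$

$$\mathcal U:=\{(u,c)\in\mathbb R^m_+\times\mathbb R^q_+\mid A^Tu=M^Tc,\ k^Tc=1\},\qquad \mathcal H(u,c):=\{y\in\mathbb R^q\mid c^Ty=b^Tu\}.$$

The primal and dual problems are

$$\text{(P)}\quad\inf_{x\in\mathcal X}P(x),\qquad\qquad\text{(D)}\quad\sup_{(u,c)\in\mathcal U}\mathcal H(u,c),$$

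taken in the lattice of self-infimal sets [8, Section 3.1]. We need only one fact about this lattice. The supremum of $\mathcal H$ over a nonempty set $\mathcal S\subseteq\mathcal U$ is the set of weakly maximal points of $\operatorname{cl}(\mathcal H[\mathcal S]-\mathbb R^q_+)$, provided $\mathcal H[\mathcal S]-\mathbb R^q_+\ne\mathbb R^q$.

The set ExtrSol(D) of extreme solutions consists of the vertices $(u,c)$ of $\mathcal U$ for which $\mathcal H(u,c)$ meets $\mathcal M$. For $y\in\mathbb R^q$ we also use the scalar problem

$$(\mathrm D_2(y))\qquad b^Tu-y^Tc\to\max\quad\text{s.t.}\quad(u,c)\in\mathcal U .$$

**Theorem 1** ([8], Lemmas 2 and 12, Theorems 5, 13, 19 and 20). *Let $\mathcal X$ and $\mathcal U$ be nonempty. Then*

$$\inf_{x\in\mathcal X}P(x)=\operatorname{bd}\mathcal M=\sup_{(u,c)\in\mathcal U}\mathcal H(u,c)=\sup_{(u,c)\in\mathrm{ExtrSol(D)}}\mathcal H(u,c).$$

*One has $c^Ty\ge b^Tu$ for all $y\in\mathcal M$ and $(u,c)\in\mathcal U$. For $y\in\operatorname{bd}\mathcal M$, the optimal value of $(\mathrm D_2(y))$ is zero. Every facet of $\mathcal M$ lies in $\mathcal H(u,c)$ for some $(u,c)\in\mathrm{ExtrSol(D)}$.*

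We call a finite set $\mathcal S\subseteq\mathcal U$ *attaining* if the supremum of $\mathcal H$ over $\mathcal S$ equals $\inf_{x\in\mathcal X}P(x)$. The next observation is implicit in [7, 8, 13].

**Lemma 2.** *Let $\mathcal X$ and $\mathcal U$ be nonempty. The least cardinality of an attaining set is the number of facets of $\mathcal M$. It is achieved by a subset of* ExtrSol(D).

*Proof.* For finite $\mathcal S\neq\emptyset$, the supremum over $\mathcal S$ is the boundary of the polyhedron

$$\{y\mid c^Ty\ge b^Tu\text{ for all }(u,c)\in\mathcal S\}\supseteq\mathcal M.$$

If this boundary equals $\operatorname{bd}\mathcal M$, each facet of $\mathcal M$ is covered by the finitely many hyperplanes $\mathcal H(u,c)$, $(u,c)\in\mathcal S$. It therefore lies in one of them. Conversely, if every facet hyperplane occurs, the polyhedron equals $\mathcal M$. By Theorem 1 we can choose one extreme solution for each facet. □

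For $1\le n<m$, let $N(m,n,q)$ be the maximum of this least cardinality over all problems with $\operatorname{rank}A=n$ and nonempty $\mathcal X$ and $\mathcal U$. Let $N(m,q):=\max_nN(m,n,q)$. Repeating a constraint, or adding a nonnegative variable that occurs nowhere else, does not change $\mathcal M$. Hence

$$N(m,n,q)\ \text{ is nondecreasing in } n \text{ and in } m-n. \tag{1}$$

**Remark.** The assumption $\operatorname{rank}A=n<m$ costs at most $q+1$ constraints. After factoring out $\ker A\cap\ker M$ we have $\dim\ker A\le q$. So we can achieve $\operatorname{rank}A=n<m$ by adding at most $q+1$ constraints of the form $l^Tx\ge-K$. For large $K$ they keep preimages of $q$ affinely independent points of each facet of $\mathcal M$ feasible. Thus no facet hyperplane is lost, and $N(m+q+1,q)$ vertices suffice for every problem with nonempty $\mathcal X$ and $\mathcal U$.

## 3 Game theoretical interpretation

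### 3.1 Games of fixed rank

An $a\times a'$ game is a pair $(R,C)$ of real $a\times a'$ matrices, and its *rank* is $\operatorname{rank}(R+C)$. An *equilibrium* is a pair $(\xi,\eta)$ of probability vectors such that $\xi$ is supported on maximal entries of $R\eta$, and $\eta$ on maximal entries of $C^T\xi$. The game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support.

We use the following standard facts [19]. Nondegeneracy holds when each of $R$ and $C$ avoids a certain proper algebraic set. At an equilibrium of a nondegenerate game, the supports $I,J$ have equal size and are exactly the sets of pure best responses. Moreover, the matrices

$$\begin{pmatrix}R_{IJ}&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix},\qquad\begin{pmatrix}C_{IJ}&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}\tag{2}$$

are nonsingular.

For $r\in\{1,2,\dots,\infty\}$, let $E_r(a,a')$ be the maximal number of equilibria of a nondegenerate $a\times a'$ game of rank at most $r$. We define

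$$\gamma_r:=\sup_{a,a'\ge1}E_r(a,a')^{1/(a+a')}.$$

Clearly $\gamma_r$ is nondecreasing in $r$ and tends to $\gamma_\infty$.

A description without distinguished coordinates will be convenient. A *system of type $(a,a')$* is a pair of linear subspaces $W,Z\subseteq\mathbb R^{a+a'}$ with $\dim W=a+1$ and $\dim Z=a'+1$. Its *coupling* is the rank of the bilinear form $(s,\omega)\mapsto s^T\omega$ on $W\times Z$. A set $B$ of $a$ coordinates is *regular* if

- the vectors of $W$ vanishing on $B$ form a line, spanned by a vector that is positive outside $B$, and
- the vectors of $Z$ vanishing outside $B$ form a line, spanned by a vector that is positive on $B$.

The next lemma refines the passage from pairs of polytopes to games [18, Proposition 2.1] by controlling the rank.

**Lemma 3.** *A system of type $(a,a')$ with coupling at most $r+2$ has at most $1+E_r(a,a')$ regular sets.*

*Proof.* We may assume that $B_0=\{1,\dots,a\}$ is regular. Multiplying a coordinate by a positive number in $W$ and by its reciprocal in $Z$ preserves the bilinear form and the regular sets. So we may assume $(0,\mathbf 1)\in W$ and $(\mathbf 1,0)\in Z$.

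By regularity of $B_0$, the space $W$ projects onto the first $a$ coordinates, and $Z$ projects onto the last $a'$ coordinates. Hence there are matrices $R,C$ with

$$W=\{(\xi,\ w\mathbf 1-C^T\xi)\mid\xi\in\mathbb R^a,\ w\in\mathbb R\},\qquad Z=\{(v\mathbf 1-R\eta,\ \eta)\mid\eta\in\mathbb R^{a'},\ v\in\mathbb R\}.\tag{3}$$

These spaces do not change if we add a constant to a column of $R$ or to a row of $C$. So we may assume that the last row and the last column of $R+C$ vanish. The bilinear form is

$$v\,\mathbf 1^T\xi+w\,\mathbf 1^T\eta-\xi^T(R+C)\eta,$$

and its rank is now $\operatorname{rank}(R+C)+2$. Thus $\operatorname{rank}(R+C)\le r$.

Regularity of a set is an open condition on $(R,C)$. Replacing $(R,C)$ by $(R+\Delta,C-\Delta)$ with $\Delta$ small and generic, we obtain a nondegenerate game of the same rank without losing a regular set.

For a regular set $B\ne B_0$, the two spanning vectors in (3) are nonnegative and complementary, and they have $\xi\ne0$ and $\eta\ne0$. After normalization, $(\xi,\eta)$ is an equilibrium. It determines $v$ and $w$ as the best response payoffs, and hence it determines $B$. □

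### 3.2 From programs to games and back

We first bound the number of facets by a number of equilibria. No nondegeneracy assumption on (P) is needed.

**Lemma 4.** *For $1\le n<m$,*

$$N(m,n,q)\le\binom{m+q}{q-1}\bigl(1+E_{q-1}(n+1,\,m-n)\bigr).$$

*Proof.* Write $\omega=(u,c)$ and

$$D:=\begin{pmatrix}A^T&-M^T\\0&k^T\end{pmatrix},\qquad d_0:=\begin{pmatrix}0\\1\end{pmatrix}.$$

Then $\mathcal U=\{\omega\ge0\mid D\omega=d_0\}$. Since $\operatorname{rank}A=n$, the matrix $D$ has full row rank $n+1$. For each facet $\mathcal F$ of $\mathcal M$ we fix a point $y_{\mathcal F}$ in its relative interior.

*Perturbation.* Replace $d_0$ by $d=d_0+D\omega^0$ and $b$ by $b'=b-b^0$, where $\omega^0,b^0\ge0$ are small. We choose them generically, so that

(a) $d$ is not in the span of $n$ columns of $D$;

(b) no $x$ satisfies $n+1$ of the equations $Ax=b'$.

Write $d=(d_1,d_2)$ with $d_2\in\mathbb R$, so that $d_2>0$. The perturbed problem $(\mathrm D_2(y_{\mathcal F}))$ is feasible. So is its linear programming dual, whose constraints are $Ax\ge b'$ and $y_{\mathcal F}-Mx+kz\ge0$. Hence there is an optimal basis $B_{\mathcal F}\subseteq\{1,\dots,m+q\}$, with $|B_{\mathcal F}|=n+1$.

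A basis that is not optimal violates a sign condition strictly, and so remains nonoptimal under small perturbations. There are only finitely many bases and facets. We may therefore assume that each $B_{\mathcal F}$ is also optimal for the unperturbed problem.

By Theorem 1, the unperturbed basic solution of $B_{\mathcal F}$ defines a supporting hyperplane of $\mathcal M$ through $y_{\mathcal F}$. This hyperplane is the affine hull of $\mathcal F$. Thus distinct facets have distinct bases.

*Two subspaces.* Define subspaces of $\mathbb R^{m+q}$ by

$$W_0:=\{(Ax-tb',\,v)\mid x\in\mathbb R^n,\ t\in\mathbb R,\ v\in\mathbb R^q\},\qquad Z_0:=\{\omega\mid D\omega\in\mathbb Rd\}.$$

By (b) and $m>n$ we have $\dim W_0=n+q+1$. Also $\dim Z_0=m+q-n$. For $(u,c)\in Z_0$ we have $A^Tu=M^Tc+d_1k^Tc/d_2$, and therefore

$$(Ax-tb')^Tu+v^Tc=x^T\bigl(M^Tc+d_1k^Tc/d_2\bigr)-t\,b'^Tu+v^Tc .$$

The right-hand side depends on $(u,c)$ only through $(c,b'^Tu)\in\mathbb R^{q+1}$. So the bilinear form has rank at most $q+1$ on $W_0\times Z_0$.

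The vectors of $Z_0$ vanishing outside $B_{\mathcal F}$ form a line. It is spanned by the perturbed basic solution, which is positive on $B_{\mathcal F}$ by (a).

Next consider the polyhedron

$$Q:=\{(Ax-b',v)\mid Ax\ge b',\ v\ge0\}\subseteq\mathbb R^{m+q}_+.$$

By complementary slackness, its face $\{s\in Q\mid s_i=0\text{ for }i\in B_{\mathcal F}\}$ is nonempty. This face contains no line, so it contains a vertex $s$ of $Q$. Then $s=(Ax-b',0)$ for a vertex $x$ of $\{x\mid Ax\ge b'\}$. By (b), the vector $s$ has exactly $n+q$ zero coordinates, and it spans the space of vectors of $W_0$ vanishing on them. We write this zero set as $B_{\mathcal F}\cup T_{\mathcal F}$ with $|T_{\mathcal F}|=q-1$.

*Counting.* Fix a set $T$ that occurs as some $T_{\mathcal F}$. Let $W$ and $Z$ consist of the vectors of $W_0$ and $Z_0$ that vanish on $T$, regarded as subspaces of $\mathbb R^{m+1}$. Then $\dim W\ge n+2$ and $\dim Z\ge m-n+1$. Equality holds in both cases, because $n+1$, respectively $m-n$, further equations cut these spaces down to the lines just found.

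So $(W,Z)$ is a system of type $(n+1,m-n)$ with coupling at most $q+1$. Every $B_{\mathcal F}$ with $T_{\mathcal F}=T$ is regular for it. Lemma 3 and summation over $T$ complete the proof. □

For the opposite direction we describe a game by a parametric linear program, as in [1, Sections 3 and 4]. We then couple such programs in the manner of a deformed product [2, 17]. The number of parameters does not grow with the number of games.

**Lemma 5.** *Let $r=q-1$, and let $a_j,a'_j\ge1$ for $j=1,\dots,L$. If $n\ge r+\sum_ja_j$ and $m-n\ge\sum_ja'_j$, then*

$$N(m,n,q)\ge\prod_{j=1}^LE_r(a_j,a'_j).$$

*Proof.* By (1) we may assume equality in both hypotheses.

*One game.* Let $(R,C)$ be a nondegenerate $a\times a'$ game with $R+C=FG^T$, where $F$ and $G$ have $r$ columns. On the affine space of all $(\lambda,\xi,w)\in\mathbb R^r\times\mathbb R^a\times\mathbb R$ with $\mathbf 1^T\xi=1$, define the slack vector

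$$s(\lambda,\xi,w):=(\xi,\ w\mathbf 1+R^T\xi-G\lambda)\in\mathbb R^{a+a'} .$$

Let $\pi=(\xi^*,\eta^*)$ be an equilibrium with supports $I,J$, and let $v^*$ be the payoff of the row player. The vector $\mu_\pi:=(v^*\mathbf 1-R\eta^*,\eta^*)$ is nonnegative. Its support $B_\pi$ consists of the rows outside $I$ and the columns in $J$, so $|B_\pi|=a$. Direct computation gives

$$w=\eta^{*T}G\lambda-v^*+\mu_\pi^Ts .\tag{4}$$

Since the first matrix in (2) is nonsingular, $\lambda$ and the slacks in $B_\pi$ form an affine coordinate system. Setting these slacks to zero determines $\xi=\xi_\pi(\lambda)$ and $w=w_\pi(\lambda)$ as affine functions of $\lambda$.

At $\lambda_\pi:=F^T\xi^*$ we have $G\lambda_\pi-R^T\xi^*=C^T\xi^*$. Hence $\xi_\pi(\lambda_\pi)=\xi^*$, and all slacks outside $B_\pi$ are positive there. They remain positive for $\lambda$ in a bounded open neighbourhood $V_\pi$ of $\lambda_\pi$.

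The affine map

$$\varphi_\pi(\lambda):=F^T\xi_\pi(\lambda)-\lambda$$

vanishes at $\lambda_\pi$. We claim that it is invertible. Let $\dot\lambda$ be in the kernel of its linear part, and let $\dot\xi,\dot w$ be the corresponding increments. Then $\dot\lambda=F^T\dot\xi$. Thus $\dot\xi$ is supported on $I$, satisfies $\mathbf 1^T\dot\xi=0$, and $\dot w\mathbf 1-C^T\dot\xi$ vanishes on $J$. The second matrix in (2) yields $\dot\xi=0$, and so $\dot\lambda=0$.

*The feasible set.* For each $j$ take a nondegenerate $a_j\times a'_j$ game of rank at most $r$ with $E_r(a_j,a'_j)$ equilibria, and attach the index $j$ to its data. Choose an open ball $\Lambda\subseteq\mathbb R^r$ that contains $V_\pi$ for all equilibria $\pi$ of all these games. Then choose $\varepsilon>0$ with $\varepsilon\Lambda\subseteq\varphi_\pi(V_\pi)$ for all $\pi$.

The variables are $\lambda_1\in\mathbb R^r$ and the pairs $(\xi_j,w_j)$, where one component of each $\xi_j$ is eliminated by $\mathbf 1^T\xi_j=1$. This gives $n$ variables. Define affine functions of them recursively by

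$$\lambda_{j+1}:=\varepsilon^{-1}(F_j^T\xi_j-\lambda_j),\qquad j=1,\dots,L.$$

Let $\mathcal X$ be given by the $m$ inequalities

$$s_j(\lambda_j,\xi_j,w_j)\ge0\quad(j=1,\dots,L),\qquad\lambda_1\ge-K\mathbf 1,$$

where $K$ is so large that the last inequalities are strict on $\Lambda$.

Fix a tuple $\Pi=(\pi_1,\dots,\pi_L)$ of equilibria. By induction on $j$, the vector $\lambda_1$ and the slacks in $B_{\pi_1},\dots,B_{\pi_L}$ form an affine coordinate system. In particular, the constraint matrix has rank $n$. In these coordinates, $\lambda_j$ depends only on $\lambda_1$ and the slacks of the games before $j$.

Let $\Phi_\Pi$ be the face of $\mathcal X$ on which these slacks vanish. When they vanish, we have $\lambda_{j+1}=\varepsilon^{-1}\varphi_{\pi_j}(\lambda_j)$. So the condition $\lambda_{L+1}\in\Lambda$ defines a nonempty open set of values of $\lambda_1$. On this set, backward induction gives $\lambda_j\in V_{\pi_j}$ for all $j$, and hence all other inequalities are strict.

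Thus $\Phi_\Pi$ has dimension $r$ and is parametrized by $\lambda_1$. It also determines the sets $B_{\pi_j}$, and therefore it determines $\Pi$.

*The objectives.* Let $z:=\sum_j\delta^jw_j$ with $\delta>0$, and express $z$ in the coordinates belonging to $\Pi$. By (4), the coefficient of a slack $i\in B_{\pi_j}$ is $\delta^j\bigl((\mu_{\pi_j})_i+O(\delta)\bigr)$. For small $\delta$, all these coefficients are positive for every $\Pi$. Let $g_\Pi\in\mathbb R^r$ be the coefficient vector of $\lambda_1$. Then $z-g_\Pi^T\lambda_1$ attains its minimum over $\mathcal X$ exactly on $\Phi_\Pi$.

Similarly to [14], we define the $q$ objectives by

$$Mx:=\bigl(z\mathbf 1+K'\lambda_1,\ \ z-K'\mathbf 1^T\lambda_1\bigr)\in\mathbb R^r\times\mathbb R .$$

Let $c_\Pi$ be the solution of $k^Tc=1$ and $c_i-c_q=-(g_\Pi)_i/K'$ for $i\le r$. For large $K'$, all the vectors $c_\Pi$ are strictly positive, and

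$$c_\Pi^TMx=z-g_\Pi^T\lambda_1.$$

Scalar duality now gives $\mathcal U\ne\emptyset$. The face of $\mathcal M$ exposed by $c_\Pi$ is $M[\Phi_\Pi]$. Since $Mx$ determines $\lambda_1$, this face has dimension $r=q-1$, so it is a facet. The facet determines its normal $c_\Pi$, hence $\Phi_\Pi$, hence $\Pi$. The assertion follows from Lemma 2. □

### 3.3 Duality and dual attainment

We can now state the sharpened form of Theorem 1.

**Theorem 6** (strong duality with optimal rate of attainment). *Let $q\ge2$ and $\operatorname{rank}A=n<m$, and let $\mathcal X$ and $\mathcal U$ be nonempty. Then there is a set $\mathcal S\subseteq\mathrm{ExtrSol(D)}$ with*

$$\inf_{x\in\mathcal X}P(x)=\sup_{(u,c)\in\mathcal U}\mathcal H(u,c)=\sup_{(u,c)\in\mathcal S}\mathcal H(u,c)$$

*and*

$$|\mathcal S|\le\binom{m+q}{q-1}\bigl(1+E_{q-1}(n+1,m-n)\bigr)\le\binom{m+q}{q-1}\bigl(1+\gamma_{q-1}^{\,m+1}\bigr).$$

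*The bound is optimal in the following sense.*

(i) *If $q\le n<m$, then $N(m,n,q)\ge E_{q-1}(n-q+1,\,m-n)$.*

(ii) *For every fixed $q\ge2$, one has $\lim_{m\to\infty}N(m,q)^{1/m}=\gamma_{q-1}$.*

(iii) *If $m,q\to\infty$ with $q=o(m)$, then $N(m,q)^{1/m}\to\gamma_\infty$.*

*Proof.* The existence of $\mathcal S$ follows from Theorem 1 and Lemmas 2 and 4. Statement (i) is Lemma 5 with $L=1$.

In (ii) and (iii) the binomial coefficient is $e^{o(m)}$, which gives the upper estimates. For the lower estimates, fix $a,a'$ and apply Lemma 5 to copies of one game. For large $m$ this gives

$$N(m,q)\ge E_{q-1}(a,a')^{\lfloor(m-q+1)/(a+a')\rfloor}.$$

Take $m$-th roots, pass to the limit, and then take the supremum over $a,a'$. In (iii) we use that $E_{q-1}(a,a')=E_\infty(a,a')$ for $q>a$. □

The two lemmas also identify $\gamma_r^2$ as the growth rate for square games.

**Corollary 7.** *For every $r\in\{1,2,\dots,\infty\}$,*

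$$\lim_{p\to\infty}E_r(p,p)^{1/p}=\gamma_r^2\qquad\text{and}\qquad\sqrt2\le\gamma_r\le(27/4)^{1/4}<1.612 .$$

*Moreover, $N(m,2)=2^{m/2+o(m)}$ holds if and only if $E_1(p,p)\le2^p$ for all $p$.*

*Proof.* By definition, $E_r(p,p)\le\gamma_r^{2p}$. Let $r$ be finite and fix $a,a'$. Exchanging the players shows that $E_r(a,a')=E_r(a',a)$. Put $L:=\lfloor(p-1-r)/(a+a')\rfloor$. We apply Lemma 5 to $L$ games of each of the two formats, and then Lemma 4. For large $p$ we obtain

$$E_r(a,a')^{2L}\le N(2p-1,\,p-1,\,r+1)\le\binom{2p+r}{r}\bigl(1+E_r(p,p)\bigr).$$

This proves the limit formula for finite $r$. The case $r=\infty$ follows from $\gamma_r\to\gamma_\infty$.

By [1, Theorem 21] we have $E_1(p,p)\ge2^p-1$, so $\gamma_r\ge\sqrt2$.

The upper bound is Keiding's [11]. The equilibria of a nondegenerate game correspond to distinct nonzero vertices of a polytope of dimension $a$ with at most $a+a'$ facets. The upper bound theorem [15] therefore gives

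$$1+E_\infty(a,a')\le2\binom{a+a'-j}{j},\qquad j=\lfloor a/2\rfloor.\tag{5}$$

The binomial theorem gives $\binom{2p-j}{j}(1/3)^j(2/3)^{2p-2j}\le1$. For $j\le p/2$ it follows that $\binom{2p-j}{j}\le(27/4)^{p/2}$, which proves the upper bound.

Finally, if $E_1(p,p)>2^p$ for one $p$, then $\gamma_1>\sqrt2$ by definition. Otherwise $\gamma_1=\sqrt2$ by the limit formula. Theorem 6(ii) completes the proof. □

## 4 Two families of examples

Both families use the binary strings from von Stengel's construction [18]. A *word* is a concatenation of the pieces

$$11,\qquad00,\qquad0110 .$$

Distinct sequences of pieces give distinct words. The positions $2j+1$ and $2j+2$ form *block* $j$, for $j=0,1,\dots$. The *swapped order* is obtained by exchanging the two positions of every block. In the natural order, the ones of a word come in adjacent pairs. In the swapped order the pieces read $11$, $00$, $1001$, so the zeros come in adjacent pairs. We identify a word with the set $B$ of positions of its ones.

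We first keep $q$ fixed. Let $z_j$ be the number of zeros before block $j$, and call $h_j:=1+z_j-j$ the *height*. A block $11$ lowers the height by one, a block $00$ raises it by one, and the blocks $01$ and $10$ preserve it. A word with $J$ blocks is *admissible* if

- $0\le h_j\le q$ for $j=0,\dots,J$, and
- $1\le h_j\le q-1$ whenever block $j$ is $01$ or $10$.

The following lemma realizes these words with small coupling. The use of widely separated scales to factorize minors goes back to Lawrence and Weinberg [12].

**Lemma 8.** *Let $a,a'\ge2$ and $a+a'=2J$. There is a system of type $(a,a')$ with coupling at most $q+1$ for which every admissible word with $a$ ones and $a'$ zeros is regular.*

*Proof.* For $h\in\mathbb Z$ put

$$v_h:=(\cos\theta_h,\,-\sin\theta_h),\qquad\theta_h:=\frac{(2h-1)\pi}{4q}.$$

The vector $v_h$ has signs $(+,-)$ for $1\le h\le q$, and signs $(+,+)$ for $1-q\le h\le0$. Moreover, $\det(v_h,v_{h+1})<0$ for all $h$.

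For $i\in\mathbb Z$ and small $\varepsilon>0$, let $T_i\in\mathbb R^{2J}$ be the row whose entries in block $j$ are $\varepsilon^{(i-j)^2}v_{i-j}$. Let $T'$ be the matrix with rows $T_2,\dots,T_{a'}$, and let $T''$ be the matrix with rows $T_{1-q},\dots,T_{1-q+a'}$. Define $W$ as the kernel of $T'$ and $Z$ as the row space of $T''$. All rows of $T''$ except $T_{1-q},\dots,T_1$ are rows of $T'$. So the coupling is at most $q+1$.

Consider a maximal minor of $T'$ or $T''$. For $i<i'$ and $j<j'$ we have

$$(i-j)^2+(i'-j')^2<(i-j')^2+(i'-j)^2.$$

Hence the terms of lowest order in $\varepsilon$ are exactly those that assign the rows to the blocks in increasing order. Their total coefficient is a product with one factor for each block that is used. A block with two selected columns contributes some $\det(v_h,v_{h+1})<0$. A block with one selected column contributes an entry of some $v_h$.

We may assume that an admissible word $B$ of the given format exists, since otherwise only a system with small coupling is required, and any $W$ and $Z\supseteq W^\perp$ of the right dimensions will do. Let $O$ be the set of zeros of $B$.

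*The space $W$.* For $l\in O$, consider the minor of $T'$ on the columns $O\setminus\{l\}$. A block $j$ with one selected column is of one of two kinds.

- It is $01$ or $10$, and contributes an entry of $v_{h_j}$ or $v_{h_j+1}$.
- It is the block $00$ containing $l$, and contributes an entry of $v_{h_j+1}$.

By admissibility, all these indices lie in $\{1,\dots,q\}$. So for small $\varepsilon$ the minor is nonzero, and its sign is $-1$ raised to the number of even positions in $O\setminus\{l\}$.

It follows that $\dim W=a+1$, and that the vectors of $W$ vanishing on $B$ form a line. Let $l$ be the $t$-th element of $O$. By Cramer's rule, the coordinate $l$ of a generator has sign $(-1)^{l-t}$, up to a factor independent of $l$. The number $l-t$ counts the ones before $l$, so it is even. Thus a generator is positive on $O$.

*The space $Z$.* For $l\in B$, consider the minor of $T''$ on the columns $O\cup\{l\}$, written in the swapped order. Blocks with two selected columns now contribute positive factors. A block $j$ with one selected column is again of one of two kinds.

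- It is $01$ or $10$, and contributes an entry of $v_{h_j-q}$ or $v_{h_j-q+1}$.
- It is the block $11$ containing $l$, and contributes an entry of $v_{h_j-q}$.

All these indices lie in $\{1-q,\dots,0\}$, so the minor is positive for small $\varepsilon$.

It follows that $\dim Z=a'+1$, and that the vectors of $Z$ vanishing on $O$ form a line. This line is spanned by the vector with coordinates $\det(T''_O,T''_l)$, where the columns in $O$ are in the swapped order. In that order, an even number of zeros follows each $l\in B$. Hence this vector is positive on $B$.

There are finitely many words, so one value of $\varepsilon$ works for all of them. □

**Theorem 9.** *Let $q\ge2$, $\theta:=\pi/(q+1)$ and $\rho_q:=\cos\theta+\sqrt{1+\cos^2\theta}$. Then*

$$\lim_{m\to\infty}N(m,q)^{1/m}=\gamma_{q-1}\ge\sqrt{\rho_q}.$$

*The right-hand side exceeds $1.447>\sqrt2$ for $q\ge4$. It equals $(1+\sqrt2)^{1/2}-O(q^{-2})$ as $q\to\infty$.*

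*Proof.* Let $\alpha_J(h)$ be the number of words with $J$ blocks that satisfy the admissibility conditions when the initial height is $h$. For $J\ge2$ we have

$$\alpha_J(h)=\alpha_{J-1}(h-1)+\alpha_{J-1}(h+1)+\alpha_{J-2}(h)\qquad(1\le h\le q-1),$$

together with $\alpha_J(0)=\alpha_{J-1}(1)$ and $\alpha_J(q)=\alpha_{J-1}(q-1)$.

Put $x_h:=\sin((h+\tfrac12)\theta)\in(0,1]$ for $0\le h\le q$. Since $\rho_q-\rho_q^{-1}=2\cos\theta$, we have

$$x_{h-1}+x_{h+1}+\rho_q^{-1}x_h=\rho_qx_h\qquad(1\le h\le q-1).$$

Also $x_1=(1+2\cos\theta)x_0\ge\rho_qx_0$, and symmetrically $x_{q-1}\ge\rho_qx_q$. Induction on $J$ gives $\alpha_J(h)\ge\rho_q^{J-1}x_h$.

An admissible word has $J+h_J-1$ zeros, and this number takes at most $q+1$ values. By Lemmas 3 and 8, for each large $J$ there are $a,a'$ with $a+a'=2J$ and

$$1+E_{q-1}(a,a')\ge\frac{x_1\,\rho_q^{J-1}}{q+1}.$$

Hence $\gamma_{q-1}\ge\sqrt{\rho_q}$, and Theorem 6(ii) applies. Finally, $\rho_q$ increases with $q$, and $\rho_4=2.095\ldots$. □

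The second family concerns problems with many more constraints than variables. Here the deformed products of polygons in [2] require about $(2m/n)^{n/2}$ vertices. When the number of objectives grows, even slowly, we can determine the optimal constant in place of $2$.

**Theorem 10.** *Let $m,n,q\to\infty$ with $n=o(m)$ and $q\log m=o(n)$. Then*

$$N(m,n,q)=\Bigl((2e+o(1))\,\frac mn\Bigr)^{n/2}.$$

*Proof.* The upper estimate follows from Lemma 4 and (5). Indeed, $\binom{m+1-j}{j}\le(e(m+1)/j)^j$ for $j=\lfloor(n+1)/2\rfloor$, and every factor $m^{O(q)}$ is $e^{o(n)}$.

For the lower estimate put

$$\kappa:=\lfloor q/2\rfloor,\qquad L:=\Bigl\lfloor\frac{n-q+1}{2\kappa}\Bigr\rfloor,\qquad\nu:=\Bigl\lfloor\frac{m-n}{2L}\Bigr\rfloor .$$

Then $L\kappa=n/2-O(q)$ and $\nu/\kappa=(1+o(1))m/n\to\infty$.

Following [18], let $W$ consist of the value vectors at $1,2,\dots,2\kappa+2\nu$ of the polynomials of degree at most $2\kappa$. Let $Z$ consist of the value vectors at $2,1,4,3,\dots$ of the polynomials of degree at most $2\nu$. This is a system of type $(2\kappa,2\nu)$, and its coupling is at most $\dim W\le q+1$.

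A monic polynomial whose roots form disjoint pairs of consecutive integers is positive at all other integers. Hence every word with $2\kappa$ ones and $2\nu$ zeros is regular. Sorting these words by the number $i$ of pieces $11$, we find that there are

$$\sum_{i=0}^\kappa\frac{(\nu+i)!}{i!\,(\kappa-i)!\,(\nu-\kappa+i)!}\ \ge\ \frac{(2(\nu-\kappa))^\kappa}{\kappa!}=\Bigl((2e+o(1))\frac mn\Bigr)^{\kappa}$$

of them. By Lemma 3, $1+E_{q-1}(2\kappa,2\nu)$ is at least this number. Lemma 5 now gives

$$N(m,n,q)\ge E_{q-1}(2\kappa,2\nu)^L\ge\Bigl((2e+o(1))\frac mn\Bigr)^{n/2-O(q)},$$

and the term $O(q)$ in the exponent contributes only a factor $e^{o(n)}$. □

## References

[1] Adsul, B., Garg, J., Mehta, R., Sohoni, M., von Stengel, B., Fast algorithms for rank-1 bimatrix games. *Oper. Res.* **69** (2021), 613–631; arXiv:1812.04611.

[2] Amenta, N., Ziegler, G.M., Deformed products and maximal shadows of polytopes. *Contemp. Math.* **223** (1999), 57–90.

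[3] Bökler, F., *Output-sensitive Complexity of Multiobjective Combinatorial Optimization with an Application to the Multiobjective Shortest Path Problem.* Dissertation, TU Dortmund, 2018.

[4] Ehrgott, M., Löhne, A., Shao, L., A dual variant of Benson's "outer approximation algorithm" for multiple objective linear programming. *J. Global Optim.* **52** (2012), 757–778.

[5] Goldfarb, D., On the complexity of the simplex method. In: *Advances in Optimization and Numerical Analysis*, Kluwer, Dordrecht, 1994, 25–38.

[6] Hamel, A.H., Löhne, A., Rudloff, B., Benson type algorithms for linear vector optimization and applications. *J. Global Optim.* **59** (2014), 811–836.

[7] Heyde, F., Löhne, A., Geometric duality in multiple objective linear programming. *SIAM J. Optim.* **19** (2008), 836–845.

[8] Heyde, F., Löhne, A., Tammer, C., Set-valued duality theory for multiple objective linear programs and application to mathematical finance. *Math. Methods Oper. Res.* **69** (2009), 159–179. Statement numbers refer to the manuscript of December 15, 2006.

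[9] Ickstadt, C., Theobald, T., von Stengel, B., A stable-set bound and maximal numbers of Nash equilibria in bimatrix games. arXiv:2411.12385.

[10] Kannan, R., Theobald, T., Games of fixed rank: a hierarchy of bimatrix games. *Econom. Theory* **42** (2010), 157–173.

[11] Keiding, H., On the maximal number of Nash equilibria in an $n\times n$ bimatrix game. *Games Econom. Behav.* **21** (1997), 148–160.

[12] Lawrence, J., Weinberg, L., Unions of oriented matroids. *Linear Algebra Appl.* **41** (1981), 183–200.

[13] Löhne, A., *Vector Optimization with Infimum and Supremum.* Springer, Berlin, 2011.

[14] Löhne, A., Weißing, B., Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming. *Math. Methods Oper. Res.* **84** (2016), 411–426.

[15] McMullen, P., The maximum numbers of faces of a convex polytope. *Mathematika* **17** (1970), 179–184.

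[16] Murty, K.G., Computational complexity of parametric linear programming. *Math. Programming* **19** (1980), 213–219.

[17] Sanyal, R., Ziegler, G.M., Construction and analysis of projected deformed products. *Discrete Comput. Geom.* **43** (2010), 412–435.

[18] von Stengel, B., New maximal numbers of equilibria in bimatrix games. *Discrete Comput. Geom.* **21** (1999), 557–568.

[19] von Stengel, B., Computing equilibria for two-person games. In: *Handbook of Game Theory*, Vol. 3, North-Holland, Amsterdam, 2002, 1723–1759.

[20] von Stengel, B., Rank-1 games with exponentially many Nash equilibria. arXiv:1211.2405.
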